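# Order and Memory Barriers for Step-Ahead Bayesian ODE Solvers with Short-Range Stationary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the choice of covariance can improve the Gaussian process solver of Chkrebtii, Campbell, Girolami and Calderhead. We consider a uniform grid of $N$ steps and a centred stationary prior on the derivative, and prove three results. First, when the length-scale is proportional to the step, no covariance satisfying mild decay and non-degeneracy conditions gives better than first order convergence, even for $u''=1$. Second, suppose that evaluations are treated as exact and that the covariance, which may depend on $N$, vanishes beyond $M$ steps and has an integral scale of at least $1/M$ steps. For Lipschitz problems whose solutions have three bounded derivatives, the least $M$ permitting a worst-case error of $N^{-p}$, where $1<p<2$, is $(p-1+o(1))\log N/\log\log N$. An explicit covariance attains this bound. Third, when the predictive variance is used as the mismatch variance, every fixed covariance vanishing beyond $M$ steps makes the solver converge to a slowed-down equation. The relative loss of speed is at least $\exp(-2\sqrt{M\log 2})$, and this is sharp up to a factor $O(\sqrt M)$.

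**Keywords:** Bayesian Numerical Analysis, Gaussian Processes, Order Barriers, Bounded Support Covariances, Prediction Theory.

## 1 Solving Differential Equations with Short-Range Priors

A probabilistic solver treats the solution $u^*$ of the *Initial Value Problem*

$$u'(t)=f(t,u(t)),\quad t\in[0,1],\qquad u(0)=u_0, \tag{1}$$

as an unknown to be inferred. Building on Skilling (1991), Chkrebtii et al. (2014, 2016) place a stationary Gaussian prior on $u'$. At each step they sample the next state, evaluate $f$ there, and condition on the result.

The method can be tuned through its covariance. Its authors take the length-scale proportional to the step $h$, and they recommend covariances of bounded support, for which the matrices are banded and the cost is linear in the number of steps. They liken the width of the support to the step number of a multistep method. Since a multistep method gains order with its step number, one might expect a wider, well designed covariance to do the same. We show that no fixed width does so, and find how fast the width must grow.

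### 1.1 Overview of Earlier Work

Chkrebtii et al. (2014, Theorem 8.4) state consistency when each evaluation has a mismatch variance equal to the predictive variance of the derivative. The journal version (Chkrebtii et al., 2016, Theorem 1) states an $O(h)$ rate for zero mismatch. Higher orders have since been obtained with other priors or algorithms. Examples are integrated Wiener process filters (Schober et al., 2019; Kersting et al., 2020), priors reproducing Adams methods (Teymur et al., 2016), perturbed classical solvers (Conrad et al., 2017), and maximum a posteriori estimates (Tronarp et al., 2021). We know of no lower bound that holds across the covariances of the original solver. The classical barrier of Dahlquist (1956) allows an order that increases with the step number.

Kernel interpolation with a width proportional to the mesh is known to stall unless the conditions of Strang and Fix (1973) hold (Buhmann, 2003; Maz'ya and Schmidt, 2007). That effect appears in Lemma 7.1, but it does not explain our order barrier, because B-spline covariances satisfy those conditions to any prescribed order. Our obstruction comes from step-ahead prediction.

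The proofs use classical prediction theory (Grenander and Szegő, 1958; Baxter, 1963) and an annihilating polynomial of the kind used in Turán's power sum method (Turán, 1984). The near-optimal covariance in Theorem 4 is built from the Chebyshev window of Dolph (1946). Related extremal filters arise in noise shaping (Deift et al., 2011).

### 1.2 Contributions

Theorem 1 shows that first order is the limit for every regular covariance in the original scaling. Theorem 2 gives nearly matching bounds, at finite $N$, on the best worst-case error obtainable with a given support and zero mismatch. Theorem 4 identifies the smallest limiting bias obtainable with a given support and predictive mismatch. All three concern uniform grids and centred stationary priors on the derivative.

### 1.3 Structure of the Paper

Section 2 defines the solver and the classes of covariances. Sections 3 to 5 state the results, and Section 6 discusses their scope. The Appendix contains the proofs.

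## 2 The Probabilistic Solver and its Prior

Let $h=1/N$ and $t_n=nh$. The components of $u'$ have independent centred Gaussian priors with covariance $\alpha^{-1}K((t-t')/h)$, and $u(0)=u_0$. Here $K\ne0$ is continuous, even and positive semidefinite. A length-scale proportional to $h$ corresponds to a fixed $K$.

It is convenient to measure time in steps. Let $X$ be a centred Gaussian process with covariance $K$, and put

$$y_k=X(k),\qquad U_j=\int_0^jX(s)\,ds,\qquad D_j=U_{j+1}-U_j,\qquad \Gamma_n=\big(K(j-k)\big)_{j,k=0}^n .$$

For a variable $Z$ jointly Gaussian with $X$ and data $d=(d_0,\dots,d_n)$, the posterior mean is

$$\mathsf L_n[Z;d]=\operatorname{cov}(Z,y_{0:n})\big(\Gamma_n+\operatorname{diag}(\Lambda_0,\dots,\Lambda_n)\big)^{-1}d .$$

Under *zero mismatch*, every $\Lambda_n$ is zero. Under *predictive mismatch*, $\Lambda_0=0$ and $\Lambda_n$ is the posterior variance of $y_n$ given the observations at $0,\dots,n-1$.

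The solver starts from $m_0=u_0$ and $f_0=f(0,u_0)$, and computes

$$m_n=u_0+h\mathsf L_{n-1}[U_n;f_{0:n-1}],\qquad f_n=f(t_n,m_n+\xi_n),\qquad 1\le n\le N.$$

It returns $u(t_j)=u_0+h\mathsf L_N[U_j;f_{0:N}]+\xi_j'$. The perturbations $\xi_n$ and $\xi_j'$ are centred Gaussians with the current posterior covariance of the state. Their laws do not depend on $f$, and the variance of each component is at most $\alpha^{-1}h\int|K|$.

The weights in $\mathsf L_n$ do not depend on $\alpha$ or on the scale of $K$. If $f$ is affine in $u$, then $\mathrm E\,u(t_j)$ is the output of the unperturbed recursion. By Jensen's inequality, lower bounds for that recursion apply to the solver for every $\alpha$.

Two Laurent series describe the prior:

$$R(z)=\sum_kK(k)z^k,\qquad Q(z)=\sum_k\Big(\int_{k-1}^kK\Big)z^k .$$

We write $\langle\cdot\rangle$ for the average over $z=e^{i\theta}$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for norms of coefficient sequences. The sequences $X(k)$ and $X(k+s)$ both have spectral density $R$, so their cross-spectrum has modulus at most $R$. Averaging over $s\in[0,1]$ and using evenness gives

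$$|Q|\le R\ \text{ on the circle},\qquad Q(z)=zQ(1/z),\qquad Q(1)=\textstyle\int K. \tag{2}$$

We use three classes of covariances.

- $K$ is *regular* if $K(s)=O(|s|^{-2-\delta})$ for some $\delta>0$ and $R>0$ on the circle. All squared exponential and Matérn covariances are regular.
- $K\in\mathcal K_M$, for an integer $M\geq1$, if $K$ vanishes outside $[-M,M]$. Then $R$ has degree at most $m:=M-1$, and it may vanish on the circle.
- $K\in\mathcal K_M^+$ if $K\in\mathcal K_M$ and its integral scale $\int K/K(0)$ is at least $1/M$. The uniform kernels recommended by Chkrebtii et al. (2014) have integral scale at least one.

## 3 An Order Barrier for Fixed Covariances

**Theorem 1 (Order Barrier).** *Let $K$ be regular, and apply the solver to $u_1'=1$, $u_2'=u_1$, $u(0)=0$. Under either mismatch rule and for any choice of $\alpha=\alpha(N)$,*

$$\liminf_{N\to\infty}\ h^{-1}\max_j\mathrm E\|u(t_j)-u^*(t_j)\|>0 .$$

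The mechanism is time reversal. For an error of $o(h)$, both the step-ahead state and the final state must be correct when the derivative is constant. A new evaluation still differs from its prediction, so it must leave the current and earlier states unrevised. The estimate of $D_j$ can then use only $y_k$ with $k\le j$. But a stationary Gaussian process is reversible, so the same estimate can use only $y_k$ with $k\ge j+1$. It must therefore vanish, which is incompatible with convergence.

## 4 The Support Needed for Higher Order

We now allow $K$ to depend on $N$. Let $\mathcal F$ consist of the problems (1) in $\mathbb R^2$ for which $f$ is continuous and $1$-Lipschitz in $u$, and the first three derivatives of $u^*$ are bounded by one. The two-step Adams–Bashforth method has error $O(h^2)$ on this class. For zero mismatch, define

$$\mathcal E(N,M)=\inf_{K\in\mathcal K_M^+,\ \alpha>0}\ \sup_{\mathcal F}\ \max_j\mathrm E\|u(t_j)-u^*(t_j)\| .$$

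**Theorem 2 (Memory Barrier).** *There is an absolute constant $C$ such that*

$$\mathcal E(N,M)\ge(CM\log M)^{-M}h-C^Mh^2\qquad\text{for } M\ge2,\ N\ge1, \tag{3}$$

$$\mathcal E(N,M)\le(C/M)^Mh+C^Mh^2\qquad\text{for } M\ge4,\ N\ge(CM)^M. \tag{4}$$

**Corollary 3.** *Fix $1<p<2$. As $N\to\infty$, the least $M$ for which $\mathcal E(N,M)\le N^{-p}$ is*

$$(p-1+o(1))\,\frac{\log N}{\log\log N}.$$

*Proof.* Let $M\sim\beta\log N/\log\log N$ with $0<\beta<1$. Then $M^M=N^{\beta+o(1)}$ and $(C\log M)^M=N^{o(1)}$, so $\mathcal E(N,M)=N^{-1-\beta+o(1)}$. The claim follows because $\mathcal E$ is non-increasing in $M$. □

The covariance attaining (4) is explicit. Put

$$r=\frac{m-2}{m+2},\qquad \Psi(z)=(1+rz)^m,\qquad \Psi^*(z)=(z+r)^m,\qquad \gamma=\frac1{2(r^{-m}-r^m)},$$

$$R(z)=\Psi(z)\Psi(1/z),\qquad G(z)=\gamma z^{-m}\big(\Psi(z)^2-\Psi^*(z)^2\big). \tag{5}$$

To form $K$, interpolate the coefficients $R_k$ linearly. Then add, on each interval $[k-1,k]$, a symmetric tent of signed area $G_{k-1}-G_k$. The tents leave the covariance matrix at the grid points unchanged. Their effect is to cancel, almost exactly, the revision of the state caused by each new evaluation.

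## 5 The Error Floor under Predictive Mismatch

**Theorem 4 (Error Floor).** *Fix $K\in\mathcal K_M$ and use predictive mismatch, with $\alpha^{-1}$ bounded. There is a number $\kappa=\kappa(K)$ with the following property. For every $f$ that is continuous, and uniformly Lipschitz in $u$,*

$$\max_j\mathrm E\|u(t_j)-w(t_j)\|\to0,\qquad\text{where } w'=\kappa f(t,w),\quad w(0)=u_0 .$$

*This number satisfies*

$$1-\kappa\ge e^{-2\sqrt{M\log2}} .$$

*Conversely, for each $M\ge2$ some $K\in\mathcal K_M$ has $1-\kappa\le C\sqrt M\,e^{-2\sqrt{M\log2}}$, with $C$ absolute.*

For example, $K(s)=(1-|s|)_+$ gives $\kappa=1/2$. Conditions (23) and (24) of Chkrebtii et al. (2014) hold whenever $\alpha^{-1}$ decays fast enough, while $\kappa$ does not depend on $\alpha$. Their Theorem 8.4 therefore fails for every bounded support covariance with length-scale proportional to $h$. Reducing $1-\kappa$ to $\eta$ requires a support of $(1+o(1))\log^2(1/\eta)/(4\log2)$ steps as $\eta\to0$, and that support suffices.

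## 6 Discussion

### 6.1 Consequences for Solver Design

Linear cost can be obtained from a bounded support covariance or from a Markov prior. For this solver the first route restricts accuracy: within $\mathcal K_M^+$, any order above one needs unbounded support. Markov priors reproduce higher order methods with a state of fixed dimension (Schober et al., 2019).

Theorem 4 also bears on inverse problems. If $f=\theta g$, the limiting forward model depends on the rate $\theta$ only through $\kappa\theta$. The rate is then confounded with the solver's covariance.

### 6.2 Scope and Outlook

The lower bound (3) uses a vector field that may vary rapidly in time, as the hypotheses of Chkrebtii et al. permit. Theorem 1 uses a single autonomous affine problem. The covariance (5) is ill conditioned, and we use it to establish sharpness in exact arithmetic. We make no claim about the calibration of its posterior.

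We do not determine the support needed for orders $p\ge2$, or whether the integral scale condition can be removed from (3). A factor $(C\log M)^M$ separates the leading terms of (3) and (4), although it does not affect Corollary 3.

## 7 Appendix

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Fixed powers of $M$ are absorbed into $C^M$.

### 7.1 The Limiting Equation

Set $\nu=0$ under zero mismatch. Under predictive mismatch, let $\nu>0$ be the unique solution of

$$\langle\log(1+R/\nu)\rangle=\log2. \tag{6}$$

**Lemma 7.1 (Limit).** *Let $K$ be regular, with either mismatch rule, or let $K\in\mathcal K_M$, with predictive mismatch. Then the convergence asserted in Theorem 4 holds with $\kappa=Q(1)/(R(1)+\nu)$.*

*Proof.* We first show that $\Lambda_n\to\nu$ under predictive mismatch. Let $\eta_k$ be independent noises of variance $s$. By the Szegő–Kolmogorov formula, the variance of $y_n$ given all $y_k+\eta_k$, $-\infty<k<n$, is

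$$\Theta(s)=\exp\langle\log(R+s)\rangle-s .$$

The ratio $\Theta(s)/s$ is strictly decreasing and equals one at $\nu$. Since $\log R$ is integrable, $0<\Theta(0)\le\Lambda_n\le K(0)$ for $n\ge1$. Let $\underline\Lambda$ and $\overline\Lambda$ be the lower and upper limits of $\Lambda_n$.

If $s>\overline\Lambda$, discard finitely many observations and raise the remaining noise variances to $s$. This gives $\overline\Lambda\le\Theta(s)$.

If $0<s<\underline\Lambda$, choose $k_0$ with $\Lambda_k\ge s$ for $k>k_0$. For $n>k_0$, the number $\Lambda_n$ is at least the variance of $y_n$ given all $y_k+\eta_k$, $k<n$, together with $\eta_0,\dots,\eta_{k_0}$. This variance equals $\Theta(s)-p_n^\top\Sigma_n^{-1}p_n$, where $\Sigma_n$ is the conditional covariance of these $k_0+1$ noises and $p_n$ is their covariance with the prediction error.

The prediction filter is square summable, so $p_n\to0$. Moreover $\Sigma_n$ dominates the positive definite Toeplitz matrix with symbol $sR/(R+s)$. Hence $\underline\Lambda\ge\Theta(s)$. By continuity, $\overline\Lambda\le\Theta(\overline\Lambda)$ and $\underline\Lambda\ge\Theta(\underline\Lambda)$, so $\overline\Lambda\le\nu\le\underline\Lambda$.

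The matrices $S_n=\Gamma_n+\operatorname{diag}(\Lambda_k)$ have uniformly bounded inverses. This is immediate if $R>0$. Under predictive mismatch it follows from

$$x^\top S_nx\ge\Theta(0)\|x_{1:n}\|_2^2,\qquad K(0)^{1/2}|x_0|\le(x^\top\Gamma_nx)^{1/2}+(\max R)^{1/2}\|x_{1:n}\|_2 .$$

Let $\mathbf 1_{<j}$ be the indicator of $k<j$, where $j\le n+1$ and $n\le N$. The entries of $\operatorname{cov}(y_{0:n},U_j)-\kappa S_n\mathbf 1_{<j}$ are bounded, and tend to zero as $\min(k,|k-j|)\to\infty$. This vector has norm $o(\sqrt N)$, uniformly in $j$ and $n$. Thus the weights of $\mathsf L_n[U_j;\cdot]$ differ from $\kappa\mathbf 1_{<j}$ by $o(N)$ in $\ell^1$.

Put $E_n=\max_{k\le n}\mathrm E\|m_k-w(t_k)\|$ and let $L$ be the Lipschitz constant. The perturbations have variance $O(h)$, and the Riemann sums of $f(t,w(t))$ converge uniformly. Therefore

$$E_n\le o(1)(1+E_{n-1})+Lh\sum_{k<n}E_k .$$

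Gronwall's inequality gives $E_N\to0$. The same estimate applies to the output. □

### 7.2 Proof of the Error Floor

By Lemma 7.1 and (2), $1-\kappa\ge(1+R(1)/\nu)^{-1}$. By the Fejér–Riesz theorem, $1+R/\nu=|P|^2$ on the circle, where $P$ is a real polynomial of degree at most $m$ with no zeros in the closed disc and $P(0)>0$.

Put $F=\log P$. Then $\operatorname{Re}F\ge0$ on the circle, and $F(0)=\frac12\log2$ by (6). Each zero of $P$ contributes at most $1/2$ to

$$\frac d{d\theta}\operatorname{Im}F(e^{i\theta})=\operatorname{Re}\frac{zP'(z)}{P(z)} .$$

Since $\operatorname{Im}F$ is odd in $\theta$, it follows for $0<|\theta|<\pi$ that

$$\operatorname{Im}F\cdot\cot(\theta/2)\le\tfrac m2\,\theta\cot(\theta/2)\le m .$$

Applying $\langle\sin(k\theta)\cot(\theta/2)\rangle=1$, $k\ge1$, to the power series of $F^2$ gives

$$F(1)^2-F(0)^2=\big\langle2\operatorname{Re}F\,\operatorname{Im}F\,\cot(\theta/2)\big\rangle\le2mF(0).$$

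Hence $\log(1+R(1)/\nu)=2F(1)\le2\sqrt{M\log2}$, which is the lower bound.

For the converse, put $\delta=1/(2\sqrt M)$ and define $\rho>1$ by $\delta+2m\log\rho=\log2$. With $T_m$ the Chebyshev polynomial, let

$$R(e^{i\theta})=\delta\,T_m\big(\rho\cos(\theta/2)\big)^2,$$

and let $K$ interpolate the coefficients of $R$ linearly. Its Fourier transform is $4R(e^{i\omega})\sin^2(\omega/2)/\omega^2\ge0$. Thus $K\in\mathcal K_M$ and $Q(1)=R(1)$.

Let $g(x)=\operatorname{arccosh}\max(1,|x|)=\log2+\langle\log|x-\cos\theta|\rangle$. For $|s|\le1$ we have $\langle\log|\rho\cos\theta-s|\rangle=\log(\rho/2)$. Since $g$ is even, this gives $\langle g(\rho\cos(\theta/2))\rangle=\log\rho$. The bound $|T_m|\le e^{mg}$ now yields

$$\langle\log(1+R)\rangle\le\delta+2m\log\rho=\log2 .$$

So $\nu\le1$ and $1-\kappa\le1/R(1)$. Finally, $\operatorname{arccosh}\rho\ge\sqrt{2\log\rho}$, and therefore

$$R(1)\ge\tfrac\delta4\,e^{2\sqrt{m(\log2-\delta)}}\ge cM^{-1/2}e^{2\sqrt{M\log2}}.\qquad□$$

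### 7.3 Proof of the Order Barrier

If $\kappa\ne1$, Lemma 7.1 gives $\mathrm E\,u_1(1)\to\kappa$, and this mean does not depend on $\alpha$. We may therefore assume zero mismatch and $Q(1)=R(1)$.

Scale $K$ so that $R(z)=\Psi(z)\Psi(1/z)$, with $\Psi$ outer and $\Psi(0)=1$. Then $y_k=\sum_{i\ge0}\Psi_ie_{k-i}$, where the innovations $e_l$ are orthonormal. By the Wiener–Lévy theorem, $\Psi$ and $1/\Psi$ have summable coefficients. By the decay of $K$, so do

$$v(z)=\frac{Q(z)-R(z)}{(z-1)R(z)},\qquad\chi(z)=v(z)\Psi(1/z).$$

Equation (2) gives $v(z)+v(1/z)=1$. In particular $v_0=v(1)=1/2$.

Put $V_j=\sum_kv_ky_{j+k}=\sum_l\chi_le_{j+l}$. As $Q/R=1+(z-1)v$, the variable $D_j-y_j-V_{j+1}+V_j$ is uncorrelated with every $y_k$. Hence

$$\mathsf L_n[U_j;d]=\sum_{k<j}d_k+\mathsf L_n[V_j;d]-\mathsf L_n[V_0;d],\qquad0\le j\le n+1. \tag{7}$$

The reflection $y_k\mapsto y_{n-k}$ preserves the law of $y$ and sends $V_j$ to $y_{n-j}-V_{n-j}$. Writing $\check d$ for the reversed data,

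$$\mathsf L_n[V_j;d]=d_j-\mathsf L_n[V_{n-j};\check d\,],\qquad0\le j\le n. \tag{8}$$

We use the theorem of Baxter (1963): if a symbol is positive on the circle and has summable coefficients, then the inverses $\Gamma_n^{-1}$ are uniformly bounded on $\ell^1$. Consequently, for a summable right-hand side, the solutions of the finite Toeplitz systems converge in $\ell^1$ to that of the half-line system.

Fix $s\ge-1$. The weights of $\mathsf L_n[V_{n-s};\cdot]$, read from the right, therefore converge in $\ell^1$ to those of the projection on the infinite past. The limiting weights sum to

$$\frac1{\Psi(1)}\sum_{l\le s}\chi_l=\frac12-\zeta_s,\qquad\text{where }\zeta_s=\frac1{\Psi(1)}\sum_{l>s}\chi_l .$$

By (7) and (8), for each $s\ge0$,

$$h^{-1}\big(\mathrm E\,u_1(t_{N-s})-t_{N-s}\big)\to-\zeta_s-\zeta_0 .$$

Similarly, $p_n:=\mathsf L_{n-1}[U_n;\mathbf 1]$ satisfies $p_n-n\to-\zeta_{-1}-\zeta_0$.

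The mean data for the second component are $d_k=hp_k=t_k+O(h)$, with $p_0=0$. So $\mathsf L_N[V_N;d]\to\frac12-\zeta_0$ and $\mathsf L_N[V_0;d]\to0$. Since $h\sum_{k<N}t_k=(1-h)/2$, equation (7) gives

$$h^{-1}\big(\mathrm E\,u_2(1)-\tfrac12\big)\to-\zeta_{-1}-2\zeta_0 .$$

If all the displayed error limits were zero, then $\zeta_s=0$ for all $s\ge-1$, and so $\chi_l=0$ for all $l\ge0$. Then $v=\chi/\Psi(1/z)$ would contain only negative powers of $z$, contradicting $v_0=1/2$. □

### 7.4 Estimates on a Finite Grid

From now on the mismatch is zero. Let $K\in\mathcal K_M^+$ with $M\ge2$. Baxter's theorem is not uniform in $K$ and excludes zeros of $R$, so we need a replacement.

Scale $K$ so that

$$R(z)=\Psi(z)\Psi(1/z),\qquad\Psi(z)=\prod_{i=1}^m(1-z_iz),\qquad|z_i|\le1,$$

with $\Psi$ real. Put $\Psi^*(z)=\prod_i(z-z_i)$, $\varepsilon=1/\Psi(1)$ and $\kappa=Q(1)/R(1)$. Since $\Psi(1)^2\ge Q(1)\ge K(0)/M$,

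$$1\le K(0)=\|\Psi\|_2^2\le4^m,\qquad\varepsilon^2K(0)\le M,\qquad\varepsilon\|\Psi\|_1\le M. \tag{9}$$

Let $T$ be the matrix taking the innovations $e_{-m:n}$ to $y_{0:n}$, so that $\Gamma_n=TT^\top$. For data $d$, put $\hat e=T^\top\Gamma_n^{-1}d$. Then

$$\mathsf L_n[Z;d]=\sum_{l=-m}^n\operatorname{cov}(Z,e_l)\,\hat e_l . \tag{10}$$

If $Te^\circ=d$, then $\hat e=P_ne^\circ$, where $P_n$ is the orthogonal projection on the row space $\mathcal R_n$ of $T$. We identify a sequence $(w_l)_{l\ge-m}$ with $\sum_lw_lz^{l+m}$ in the Hardy space $H^2$. Then $\mathcal R_n$ consists of $\Psi^*$ times the polynomials of degree at most $n$.

**Lemma 7.2 (Innovations).** *For $d=\mathbf 1$, $n\ge8M$ and $n/2\le l\le n$, we have $|\hat e_l-\varepsilon|\le C^M/n$.*

*Proof.* Let $L=\lfloor n/(4m)\rfloor$ and

$$\Pi(z)=\prod_{i=1}^m\Big(1-\frac1L\sum_{s=1}^L(z_iz)^s\Big).$$

This polynomial is divisible by $\Psi$, has degree at most $n/4$, and has $\Pi(0)=1$. Expanding the product bounds each coefficient of $1-\Pi$ by $2^m/L$. So $\|1-\Pi\|_2\le C^M/\sqrt n$.

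Any $w\perp\mathcal R_n$ satisfies $\sum_i\Psi_iw_{k-i}=0$ for $0\le k\le n$. It therefore satisfies $\sum_s\Pi_sw_{l-s}=0$ for $n/2\le l\le n$, which gives

$$|w_l|\le C^Mn^{-1/2}\|w\|_{\ell^2[n/4,n]},\qquad n/2\le l\le n. \tag{11}$$

We have $\varepsilon\mathbf 1-\hat e=\varepsilon(I-P_n)\mathbf 1$. By (9) and (11), it suffices to bound $(I-P_n)\mathbf 1$ by $C^M/\sqrt n$ in $\ell^2[n/4,n]$.

Write $\mathbf 1=\varepsilon T^\top\mathbf 1+a+a'$. Here $a$ is supported on $[-m,-1]$ and $a'$ on $[n-m+1,n]$, and their entries have modulus at most $M$ by (9). The first term lies in $\mathcal R_n$.

For $w=(I-P_n)a'$, inequality (11) gives $\|w\|_2^2=w^\top a'\le C^Mn^{-1/2}\|w\|_2$, which is the required bound.

To treat $a$, note that $B=\Psi^*/\Psi$ is a Blaschke product of degree at most $m$, and that $\mathcal R_n\subset BH^2$. The projection of $a$ on $BH^2$ is $Bg$, where $g$ is the analytic part of $\bar Ba$. Thus $g$ is a polynomial of degree less than $m$ with $\|g\|_2\le\|a\|_2$. Since $Bg\Pi=\Psi^*g\,(\Pi/\Psi)\in\mathcal R_n$,

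$$\|Bg-P_na\|_2\le\|g(1-\Pi)\|_2\le C^M/\sqrt n .$$

Also $\langle|B'|\rangle\le m$, so the $j$th coefficient of $Bg$ has modulus at most $\langle|(Bg)'|\rangle/j\le C^M/j$. As $a$ vanishes on $[n/4,n]$, the norm of $(I-P_n)a$ there is at most $C^M/\sqrt n$. □

Define $b_l=\operatorname{cov}(D_0,e_l)$ and $\delta_j=\varepsilon\sum_{l\le j}b_l$. Then $b(z)=Q(z)/\Psi(z)$ and $\|b\|_2^2\le K(0)$. Moreover $b_l=0$ for $l<-m$, because $e_l$ lies in the closed span of $y_k$, $k\le l$.

**Lemma 7.3 (Constant Data).** *There is a number $\zeta$, depending only on $K$, such that for $n\ge8M$ and $0\le j\le n/2-M$,*

$$|\mathsf L_n[D_{n-j};\mathbf 1]-\delta_j|\le C^M\sqrt{j+M}/n,\qquad|\mathsf L_n[U_n;\mathbf 1]-\kappa n-\zeta|\le C^M/n .$$

*Proof.* The first bound follows from (10), Lemma 7.2 and the Cauchy–Schwarz inequality. For the second, put

$$\beta_k=\int_0^kK-\kappa\Big(\tfrac12K(0)+\sum_{i=1}^kK(i)\Big).$$

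Then $\beta_k=0$ for $k\ge M$, $|\beta_k|\le C^M$, and

$$\operatorname{cov}(U_n,y_k)=\kappa(\Gamma_n\mathbf 1)_k+\beta_k+\beta_{n-k}.$$

The vector $x=\Gamma_n^{-1}\mathbf 1$ is invariant under reversal, so

$$\mathsf L_n[U_n;\mathbf 1]=\kappa(n+1)+2\sum_{k=0}^m\beta_kx_{n-k}.$$

Solving $\hat e=T^\top x$ from the right gives $x_{n-k}=\sum_{s=0}^k(1/\Psi)_s\,\hat e_{n-k+s}$. For $s\le m$ we have $|(1/\Psi)_s|\le\binom{s+m-1}{s}\le4^m$. By Lemma 7.2, each $x_{n-k}$ with $k\le m$ is within $C^M/n$ of a number independent of $n$. □

### 7.5 Proof of the Lower Bound (3)

The next lemma is the quantitative form of the time reversal argument.

**Lemma 7.4 (Revision).** *If $K\in\mathcal K_M^+$ and $\kappa\ge7/8$, then, with $J=\lceil CM^6\rceil$,*

$$\varepsilon\max_{1\le l\le J}|b_l|\ge(CM\log M)^{-M}.$$

*Proof.* Let $W=Q/R$. Almost everywhere on the circle, $|W|\le1$, $b=W\bar\Psi$, and $e^{-i\theta/2}W$ is real by (2).

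By (9) and Bernstein's inequality, the derivatives of $R$ and $Q$ in $\theta$ have modulus at most $M^3R(1)$. Hence $\operatorname{Re}W\ge2/3$ for $|\theta|\le1/(8M^3)$. Choose $\rho=1-cM^{-3}$ so that the Poisson kernel $\mathcal P_\rho$ gives this arc mass at least $9/10$, and put $g(z)=z/(1-\rho z)$. Since $e^{-i\theta/2}W$ is real, direct calculation gives

$$\langle W\bar g\rangle=\frac{\langle\mathcal P_\rho\operatorname{Re}W\rangle}{1+\rho}\ge\frac14. \tag{12}$$

We now approximate $1/\Psi$ by moving its poles away from the circle. Bernstein's inequality for $\Psi^*$ and (9) give

$$\Psi(1)=|\Psi^*(1)-\Psi^*(z_i)|\le M^2\Psi(1)|1-z_i|,$$

so $|1-z_i|\ge M^{-2}$. For a small absolute constant $c_1$, set

$$t=\frac{c_1}{M\log M},\qquad\tau_i=t|1-z_i|,\qquad A(z)=\prod_i\frac1{1-(1-\tau_i)z_iz}.$$

Then $\Psi A=\prod_i\phi_i$, where $\phi_i=(1-z_iz)/(1-(1-\tau_i)z_iz)$. On the circle,

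$$|\phi_i|\le1+\tau_i,\qquad|1-\phi_i|\le\frac{\tau_i}{|1-(1-\tau_i)z_iz|}.$$

We also have

$$|1-z_i|\le|1-z|+|1-z_iz|\le2|1-\rho z|+2|1-(1-\tau_i)z_iz| .$$

Consequently,

$$\langle|g|\,|1-\phi_i|\rangle\le2t\Big\langle\frac1{|1-\rho z|}+\frac1{|1-(1-\tau_i)z_iz|}\Big\rangle\le Ct\log(M/t).$$

For small $c_1$ we have $\prod_i(1+\tau_i)\le2$, and telescoping the product gives $\langle|g|\,|1-\Psi A|\rangle\le1/8$. With (12), this yields

$$\frac18\le\big|\langle W\,\overline{g\Psi A}\rangle\big|\le\sum_{l\ge1}|b_l|\,|(gA)_l| . \tag{13}$$

The coefficients of $gA$ are dominated by those of $z(1-\rho z)^{-1}\prod_i(1-(1-\tau_i)z)^{-1}$. At $z=1$ this function equals

$$H=\frac{\varepsilon\,t^{-m}}{1-\rho}.$$

Let $\tau=\min(1-\rho,\tau_1,\dots,\tau_m)\ge cM^{-4}$. At $z=1+\tau/2$ the function is at most $2^{M+1}H$. Since $|b_l|\le\sqrt M/\varepsilon$, the terms with $l>J$ contribute at most

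$$2^{M+1}H(1+\tau/2)^{-J}\sqrt M/\varepsilon\le1/16$$

to (13), provided the constant in $J$ is large. Therefore $H\max_{1\le l\le J}|b_l|\ge1/16$, which proves the claim. □

*Proof of (3).* Suppose that some $K\in\mathcal K_M^+$ and $\alpha$ give worst-case error $\eta h$ on $\mathcal F$. We may assume $\eta\le1$ and $N\ge C_1^M$ for any fixed $C_1$, since otherwise (3) is trivial.

Let $\omega_0,\dots,\omega_N$ be the weights of $\mathsf L_N[U_N;\cdot]$, and let $p_n=\mathsf L_{n-1}[U_n;\mathbf 1]$, with $p_0=0$. For continuous $a$ with $|a|\le1$, the problem

$$u_1'=1,\qquad u_2'=a(t)(u_1-t),\qquad u(0)=0$$

belongs to $\mathcal F$ and has solution $(t,0)$. Choose $a(t_n)$ to be the sign of $\omega_n(p_n-n)$. The two components give

$$|\mathsf L_N[U_j;\mathbf 1]-j|\le\eta\quad(0\le j\le N),\qquad\sum_n|\omega_n|\,|p_n-n|\le\eta N. \tag{14}$$

Next apply the solver to $u'=(\varphi(t),0)$, where $\varphi$ is a fixed small smooth bump supported in $[1/4,1/2]$ or in $[3/4,1]$. This shows that $\sum|\omega_n|\ge cN$ over the grid points of each interval. By (14), each interval contains a point $t_n$ with $|p_n-n|\le C\eta$.

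Put $\eta'=\eta+C^Mh$. For $n\ge N/4$, Lemma 7.3 applied to $U_n=U_{n-1}+D_{n-1}$ gives

$$p_n=\kappa n+(\zeta-\kappa+\delta_0)+O(C^Mh).$$

The two indices just found are at least $N/4$ apart. Hence

$$N|\kappa-1|=O(\eta'),\qquad\zeta-\kappa+\delta_0=O(\eta').$$

Lemma 7.3 at $n=N$, together with (14), gives $\zeta=O(\eta')$, and so $\delta_0=1+O(\eta')$. The same lemma and (14) give $\delta_j=1+O(\eta')$ for $1\le j\le J$. Thus

$$\varepsilon b_l=\delta_l-\delta_{l-1}=O(\eta'),\qquad1\le l\le J .$$

For large $C_1$ we have $\kappa\ge7/8$. Lemma 7.4 then gives $\eta+C^Mh\ge(CM\log M)^{-M}$. □

### 7.6 Proof of the Upper Bound (4)

Let $M\ge4$, let $K$ be constructed from (5), and put $B=\Psi^*/\Psi$.

**Lemma 7.5 (Admissibility).** *The function $K$ is a regular covariance in $\mathcal K_M^+$. It satisfies $Q(1)=R(1)$ and $v=\frac12+\gamma(B^{-1}-B)$.*

*Proof.* Since $G_{-k}=-G_k$, the function $K$ is even. It is continuous and vanishes outside $[-M,M]$. By construction,

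$$Q=\tfrac12(1+z)R+(z-1)G,\qquad G/R=\gamma(B^{-1}-B).$$

These identities give the formula for $v$, and $\int K=\Psi(1)^2\ge K(0)$. Also $R\ge(1-r)^{2m}>0$ on the circle.

It remains to check that the Fourier transform of $K$ is non-negative. We have

$$\arg B(e^{i\theta})=2m\arctan\big(\tfrac2m\tan\tfrac\theta2\big),$$

and so $|\sin\arg B|\le\min(1,4|\tan\frac\theta2|)\le\sqrt{17}\,|\sin\frac\theta2|$. Since $r^{-m}\ge e^4$, it follows that $|G|\le R\,|\sin\frac\theta2|/8$.

The linear interpolant has transform $4R(e^{i\omega})\sin^2(\omega/2)/\omega^2$. The transform of the tents is real, with modulus at most

$$2|\sin(\omega/2)|\,|G(e^{i\omega})|\cdot16/\omega^2\le4R(e^{i\omega})\sin^2(\omega/2)/\omega^2.\qquad□$$

We have $\|1/\Psi\|_1=(1-r)^{-m}\le M^M$ and $|(1/\Psi)_l|\le(l+1)^me^{-4l/m}$. We can therefore fix $n_0=\lceil CM^3\rceil$ such that

$$\sum_{l\ge n_0-m}|(1/\Psi)_l|\le M^{-M}. \tag{15}$$

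**Lemma 7.6 (Near Causality).** *There is a Laurent polynomial $q=\sum_{k=-n_0}^{-1}q_kz^k$ such that*

$$\|q\|_1\le C^M,\qquad\|(v-q)\Psi(1/z)\|_1\le\vartheta:=(C/M)^M .$$

*In particular, $|q(1)-\frac12|\le\vartheta$.*

*Proof.* The rational function

$$\chi(z)=v(z)\Psi(1/z)=\tfrac12\Psi(1/z)+\gamma z^{-m}\Big(\Psi(z)-\frac{\Psi^*(z)^2}{\Psi(z)}\Big)$$

vanishes at infinity, by the choice of $\gamma$. Its only pole outside the disc is $-1/r$. So for $l\ge0$, the coefficient $\chi_l$ is minus the residue of $\chi(z)z^{-l-1}$ there.

Put $\delta=1/r-1=4/(m-2)$. On the circle $|z+1/r|=\delta/2$,

$$|z|\ge1+\delta/2,\qquad|z+r|\le5\delta/2,\qquad|1+rz|=r\delta/2 .$$

Hence $|\chi_l|\le(C/M)^m(\delta/2)(1+\delta/2)^{-l-1}$. The part $\chi^+$ of $\chi$ with non-negative powers therefore satisfies $\|\chi^+\|_1\le(C/M)^M$.

The series

$$\tilde q=v-\frac{\chi^+}{\Psi(1/z)}=\frac{\chi-\chi^+}{\Psi(1/z)}$$

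contains only negative powers. Since $\|B\|_1\le3^m$, the first expression gives $\|\tilde q\|_1\le C^M$. The numerator in the second is a polynomial in $1/z$ of degree at most $m$, with $\ell^1$ norm at most $C^M$. By (15), truncating $\tilde q$ at $z^{-n_0}$ changes it by at most $(C/M)^M$ in $\ell^1$. Take $q$ to be this truncation. □

*Proof of (4).* Assume $N\ge(C_*M)^M$, where $C_*$ is chosen after the other constants. Fix a problem in $\mathcal F$ and put $g_k=(u^*)'(t_k)$. The linear estimates below are applied to each component.

*Step 1: two bounds for posterior means.* Since $\Gamma_n\ge(1-r)^{2m}I$, any data $\Delta$ satisfy

$$|\mathsf L_n[Z;\Delta]|\le M^M\operatorname{sd}(Z)\,\|\Delta\|_2 . \tag{16}$$

We claim that the data $g$, and likewise their reversal, satisfy

$$\max_l|\hat e_l|\le C^M. \tag{17}$$

Extend $g$ to negative indices by the value $g_0$. The coefficients of $\varepsilon\Psi$ are non-negative with sum one, so $g-T(\varepsilon g)$ has entries of modulus at most $mh$. Applying $1/\Psi$ to this residual gives a solution $e^\circ$ of $Te^\circ=g$ with entries bounded by $1+mhM^M\le2$.

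The vector $w=e^\circ-\hat e$ satisfies $Tw=0$. It is thus an initial segment of the series $p/\Psi$, for a polynomial $p$ with $\deg p<m$ and $\|p\|_1\le C^M\|w\|_2$. The Cauchy–Schwarz inequality up to index $n_0$, and (15) beyond it, give $\|w\|_1\le C^M\|w\|_2$. Since $\|w\|_2^2=w^\top e^\circ\le2\|w\|_1$, we obtain $\|w\|_2\le C^M$, and (17) follows.

*Step 2: the quadrature error.* Suppose $n_0\le j\le n+1$. By Lemma 7.6,

$$V_j=\sum_{k=-n_0}^{-1}q_ky_{j+k}+Z_j,$$

where the innovation coefficients of $Z_j$ have $\ell^1$ norm at most $\vartheta$. Every $y_{j+k}$ in the sum is observed. We estimate $Z_j$ by (10) and (17) for the data $g$, and by (16) for the data $\Delta$. Since $M^M\vartheta\le C^M$,

$$\mathsf L_n[V_j;g+\Delta]=\tfrac12g_j+O\big(C^M(\vartheta+h+\|\Delta\|_2)\big).$$

By (8), the same estimate holds for $0\le j\le n-n_0$.

Insert these estimates in (7). The leading terms form the trapezoidal rule, whose error is $O(h^2)$ on $\mathcal F$. Thus

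$$\big\|u_0+h\mathsf L_n[U_j;g+\Delta]-u^*(t_j)\big\|\le h\sum_{k<j}\|\Delta_k\|+C^Mh\big(\vartheta+h+\|\Delta\|_2\big). \tag{18}$$

This holds for every prediction with $j=n+1>n_0$. It also holds for $n=N$ and every $0\le j\le N$, because $N\ge2n_0$.

*Step 3: stability.* Let $\xi_*$ be the largest norm of the sampled perturbations, and put $\sigma_n=\|m_n-u^*(t_n)\|$. The actual data are $g+\Delta$, with $\|\Delta_k\|\le\sigma_k+\xi_*$.

For $n\le n_0$ we have $\operatorname{sd}(U_n)\le n_02^m$. So (10), (16) and (17) give

$$\sigma_n\le C^Mh+(CM)^Mh\max_{k<n}(\sigma_k+\xi_*).$$

For large $C_*$ the factor $(CM)^Mh$ is at most $1/2$. Hence $\sigma_n\le C^Mh+\xi_*$ for $n\le n_0$.

For $n>n_0$, put $E_n=\max_{n_0<k\le n}\sigma_k$, with $E_{n_0}=0$. The data before step $n$ satisfy

$$\|\Delta\|_2\le C^Mh+\sqrt{N+1}\,(E_{n-1}+2\xi_*).$$

A large $C_*$ also makes $C^Mh\sqrt{N+1}\le1/2$. Then (18) gives

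$$\sigma_n\le h\sum_{n_0<k<n}E_k+\tfrac12E_{n-1}+C\xi_*+C^M(h\vartheta+h^2).$$

Taking maxima and applying Gronwall's inequality yields $E_N\le C\xi_*+C^M(h\vartheta+h^2)$. A final application of (18) gives the same bound for the output at every grid point.

As $\alpha\to\infty$, $\mathrm E\,\xi_*\to0$ uniformly over $\mathcal F$. Since $C^M\vartheta$ is again of the form $(C/M)^M$, this proves (4). □
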